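\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algpseudocode}
\usepackage[section]{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bb}{{\bm b}}
\newcommand{\cc}{{\bm c}}
\newcommand{\e}{{\bm e}}
\newcommand{\p}{{\bm p}}
\newcommand{\q}{{\bm q}}
\newcommand{\rr}{{\bm r}}
\newcommand{\s}{{\bm s}}
\newcommand{\uu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bz}{{\bm 0}}
\newcommand{\blam}{{\bm\lambda}}
\newcommand{\bpi}{{\bm\pi}}
\newcommand{\brho}{{\bm\rho}}
\newcommand{\bsig}{{\bm\sigma}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

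\title{A Primal-Dual Frank-Wolfe Algorithm of Arbitrary Order\\ for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hough and Vavasis proved that their perturbed primal-dual Frank-Wolfe algorithm FWLP-P solves a standard-form LP to error $\bigO(1/\sqrt k)$ in $k$ iterations, and they asked whether its iterates converge. We show that the iterates converge to the least-norm optimal pair in the algorithm's domain, and that the exponent $1/2$ can be raised arbitrarily at the same cost per iteration. With step-size $\ell/(k+\ell)$, a fixed linear combination of $2\ell-1$ iterates lies within $\bigO(k^{-(\ell-1/2)})$ of that pair. The constant depends on the instance, but no nondegeneracy assumption, restart, or estimate of $\|A\|$ is needed. If the optimal pair is unique, any polynomial rate can be obtained by reweighting the steps of the unmodified FWLP-P. We also show that a smaller perturbation gives error $\bigO(k^{-2/3})$, with a constant polynomial in the dimensions and the norms of the data.
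\end{abstract}

\section{Introduction}
When a linear program is too large for matrix factorizations, one turns to first-order methods, which access the constraint matrix only through products with vectors. Methods modeled on the Frank-Wolfe algorithm \cite{FW} are attractive here because their steps are sparse, so an iteration may need only a few columns of the matrix. Their drawback is slow convergence.

We consider the standard-form LP and its dual,
\begin{equation}\label{eq:lp}
\min\{\cc^\T\x: A\x=\bb,\ \x\ge\bz\},\qquad \max\{\bb^\T\y: A^\T\y\le\cc\},
\end{equation}
with $A\in\R^{m\times n}$. Following Hough and Vavasis \cite{HV}, we work with the saddle-point problem
\begin{equation}\label{eq:saddle}
\min_{\x\in\Delta}\max_{\y\in\Gamma}\ \Lag(\x,\y):=\cc^\T\x+\y^\T(\bb-A\x),
\end{equation}
where $\Delta=\{\x\ge\bz:\e^\T\x\le\xi\}$, $\Gamma=[-\eta,\eta]^m$, $\xi,\eta>0$, and $\e$ is the vector of ones. We make the same assumption as they do:
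\begin{equation}\label{eq:assume}
\text{some optimal pair $(\x^\circ,\y^\circ)$ of \eqref{eq:lp} has } 2\|\x^\circ\|_1\le\xi \text{ and } 2\|\y^\circ\|_\infty\le\eta .
\end{equation}
Write $Z=\Delta\times\Gamma$ and $\z=(\x,\y)$, and let $\z^*=(\x^*,\y^*)$ be the saddle point of \eqref{eq:saddle} of least Euclidean norm. We call $\z$ \emph{$\epsilon$-optimal} if $\x\ge\bz$ and
\[
\err(\z):=\max\left\{\|\bb-A\x\|_1,\ \|(A^\T\y-\cc)_+\|_\infty,\ |\cc^\T\x-\bb^\T\y|\right\}\le\epsilon .
\]

The main theorem of \cite{HV} states that the algorithm FWLP-P finds an $\epsilon$-optimal point in $\bigO(\epsilon^{-2})$ iterations. Whether its iterates converge is left open there. We strengthen the theorem through a family of algorithms, called FWLP-X, indexed by an integer $\ell\ge1$. FWLP-X solves the subproblems of FWLP-P, uses the step-size $\ell/(k+\ell)$, and returns a Richardson extrapolation $\tilde\z$ of its iterates. The case $\ell=1$ is FWLP-P. We prove that after $k$ iterations
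\[
\|\tilde\z-\z^*\|=\bigO\big(k^{-(\ell-1/2)}\big)
\]
on every instance, degenerate or not. Thus $\bigO(\epsilon^{-2/(2\ell-1)})$ iterations suffice. For example, with the usual Frank-Wolfe step-size $2/(k+2)$, the iterates satisfy
\[
\tfrac12\z_k-4\z_{4k}+\tfrac92\z_{9k}=\z^*+\bigO(k^{-3/2}).
\]

We know of no earlier improvement of the rate of FWLP-P. Hough \cite{Hough} proved asymptotic convergence to the solution set for the unperturbed iteration with simultaneous updates. FWLP-P can also be read as dual averaging \cite{Nesterov} in which the two players alternate, and alternating methods have been studied closely for games. Bailey et al.\ \cite{BGP} treated the unconstrained case. For alternating mirror descent, Wibisono et al.\ \cite{WTP} obtained a gap of $\bigO(k^{-2/3})$, Katona et al.\ \cite{KWW} obtained $\bigO(k^{-4/5})$, and Nan and Kroer \cite{NK} obtained $\bigO(\log k/k)$. These three results need bounds on third or higher derivatives of the conjugate of the regularizer. They do not apply to FWLP-P, where the conjugate is only piecewise quadratic. Nan et al.\ \cite{NIKD} proved $\bigO(1/k)$ for alternating projected gradient steps in matrix games. We borrow from \cite{BGP,WTP} the observation that alternation makes the leading error in the energy telescope.

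The closest use of extrapolation is due to Bach \cite{Bach}. He applied it to Frank-Wolfe minimization, obtaining $\bigO(k^{-2})$, and to the smoothing of polyhedral functions, obtaining exponents approaching $2$. These results assume a unique nondegenerate solution with a positive definite Hessian. The idea of cancelling a regularization bias by extrapolation is taken from his paper. The step-sizes $\ell/(k+\ell)$ were analyzed for minimization by Wirth et al.\ \cite{WPP}. Our contribution is an asymptotic expansion, to any order, that needs no nondegeneracy and does not require the active set of the subproblems to settle.

Like Bach's rates, our high-order rates have instance-dependent constants. They therefore do not supersede the uniform $\bigO(1/k)$ bounds of \cite{Nemirovski,NIKD}. Outside the Frank-Wolfe family, restarted primal-dual methods converge linearly to the optimal set of an LP \cite{AHLL}, though not to a prescribed optimizer. We do not improve on that rate.

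Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:conv} builds a reference trajectory, introduces a potential function that measures the distance to it, and deduces the main result, Theorem~\ref{thm:main}. It ends with sharper statements for the unmodified FWLP-P. Section~\ref{sec:gap} proves a bound of order $k^{-2/3}$ whose constant, like the one in \cite{HV}, involves only dimensions and norms. Section~\ref{sec:impl} counts the columns of $A$ that the algorithms read.

\section{FWLP-P and FWLP-X}\label{sec:alg}
FWLP-P perturbs the two linear Frank-Wolfe subproblems of \eqref{eq:saddle} by $\|\cdot\|^2/(2\sqrt k)$, which turns them into projections. For $\ell=1$, the loop of Algorithm~\ref{alg:x} is exactly this method. Throughout the paper,
\[
N:=2\ell-1,\qquad \omega_i:=\prod_{1\le j\le N,\ j\ne i}\frac{i}{i-j}\quad(i=1,\dots,N).
\]
The $\omega_i$ are the Lagrange basis polynomials for the nodes $1,\frac12,\dots,\frac1N$, evaluated at $0$. Hence
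\begin{equation}\label{eq:weights}
\sum_i\omega_i=1,\qquad \sum_i\omega_i\,i^{-j}=0\quad(1\le j<N),\qquad \sum_i\omega_i\,i^{-N}=\frac{(-1)^{N-1}}{N!}.
\end{equation}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require Starting point $\z_1=(\x_1,\y_1)$, data $A,\bb,\cc$, bounds $\xi,\eta$, integers $\ell,t\ge1$.
\For{$k=1,2,\ldots,N^2t-1$}
\State $\uu_k:=\sqrt k\,(A^\T\y_k-\cc)$ and $\rr_{k+1}:=\proj_\Delta(\uu_k)$
\State $\x_{k+1}:=\frac{k}{k+\ell}\x_k+\frac{\ell}{k+\ell}\rr_{k+1}$
\State $\vv_k:=\sqrt k\,(\bb-A\x_{k+1})$ and $\s_{k+1}:=\proj_\Gamma(\vv_k)$
\State $\y_{k+1}:=\frac{k}{k+\ell}\y_k+\frac{\ell}{k+\ell}\s_{k+1}$
\EndFor
\State \Return $\tilde\z:=\proj_Z\big(\sum_{i=1}^N\omega_i\,\z_{i^2t}\big)$
\end{algorithmic}
\caption{FWLP-X: FWLP-P with step-size $\ell/(k+\ell)$ and extrapolation.}
\label{alg:x}
\end{algorithm}

The iterates $\z_k=(\x_k,\y_k)$ do not depend on $t$, so we regard them as an infinite sequence. Put $\w_k:=(\uu_k,\vv_k)$ and $\p_k:=(\rr_{k+1},\s_{k+1})=\proj_Z(\w_k)$.

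Write $Z=\{\z:G\z\le\bm g\}$, using the $n+1$ \emph{primal} constraints of $\Delta$ and the $2m$ \emph{dual} constraints of $\Gamma$. At each point of $Z$ the active rows of $G$ are linearly independent. Therefore $\p=\proj_Z(\w)$ if and only if
\begin{equation}\label{eq:kkt}
\w=\p+G^\T\blam,\qquad \bpi=\bm g-G\p,\qquad \blam,\bpi\ge\bz,\qquad \blam^\T\bpi=0,
\end{equation}
and the multipliers $\blam=\blam(\w)$ and slacks $\bpi=\bpi(\w)$ are unique. Our first lemma says that the sign of a convex function governs whether a constraint is active. We call a maximum of finitely many affine functions \emph{polyhedral}, and we write $a_\pm=\max(\pm a,0)$.

\begin{lemma}\label{lem:switch}
For each constraint $i$ there is a polyhedral function $\chi_i$ of $\w=(\uu,\vv)$ with
\[
\lambda_i(\w)\le\chi_i(\w)_+,\qquad \pi_i(\w)\le\chi_i(\w)_- .
\]
It depends only on $\uu$ if $i$ is primal and only on $\vv$ if $i$ is dual. The squared Lipschitz constants of the $\chi_i$ sum to at most $5n+2m$. Moreover, each coordinate of $\proj_\Delta$ and of $\proj_\Gamma$ is a difference of two polyhedral functions.
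\end{lemma}
\begin{proof}
The least $\tau\ge0$ with $\sum_j(u_j-\tau)_+\le\xi$ is the polyhedral, $1$-Lipschitz function
\[
\tau(\uu)=\max\Big\{0,\ \max_{\emptyset\ne I\subseteq\{1,\dots,n\}}\frac{\sum_{j\in I}u_j-\xi}{|I|}\Big\}.
\]
The primal part of \eqref{eq:kkt} is solved by $r_j=(u_j-\tau)_+=\max(u_j,\tau)-\tau$, with multiplier $(\tau-u_j)_+$ for $r_j\ge0$ and multiplier $\tau$ for $\e^\T\rr\le\xi$. For these constraints take $\tau(\uu)-u_j$ and $\sum_j(u_j)_+-\xi$ respectively. Their Lipschitz constants are at most $2$ and $\sqrt n$.

The dual part is solved by $s_j=\max(v_j,-\eta)-(v_j-\eta)_+$. For the constraint $\pm s_j\le\eta$ take $\chi=\pm v_j-\eta$. The multiplier is then $\chi_+$ and the slack is $\min(2\eta,\chi_-)$.
\end{proof}

\section{Convergence analysis of FWLP-X}\label{sec:conv}
The analysis compares $\p_k$ with an explicit sequence $\hat\p_k$ that almost satisfies the same recurrences. We derive a recursion \eqref{eq:rec} for a potential $V_k$ that dominates a multiple of $k^N\|\p_k-\hat\p_k\|^2$, and we show that $V_k$ is bounded. In this section, statements about sequences are meant for all sufficiently large $k$. Implied constants may depend on $A,\bb,\cc,\xi,\eta,\ell$ and $\z_1$.

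For any sequence, let $\delta f_k:=f_{k+1}-f_k$ and $\av{f}_k:=(f_k+f_{k+1})/2$, so that
\begin{equation}\label{eq:product}
\delta(f^\T g)=\av f^\T\delta g+\av g^\T\delta f .
\end{equation}
A sequence is \emph{regular} if it eventually equals a convergent series $\sum_{j\ge j_0}a_jk^{-j/2}$ with $j_0\in\mathbb Z$. Sums, products, quotients and shifts of regular sequences are regular. A nonzero regular sequence is asymptotic to a nonzero multiple of $k^d$, where $d\in\frac12\mathbb Z$ is its \emph{degree}. It eventually has constant sign, and
\begin{equation}\label{eq:regular}
\delta f_k=\big(d/k+\bigO(k^{-3/2})\big)f_k,\qquad \delta^2f_k=\bigO(k^{d-2}).
\end{equation}
The zero sequence has degree $-\infty$.

Define
\[
T_k:=k(k+1)\cdots(k+\ell-1),\qquad \theta_k:=\delta T_k=\frac{\ell T_k}{k},\qquad
\alpha_k:=\frac{T_k}{\sqrt k},\qquad \beta_k:=\frac{T_{k+1}}{\sqrt k}.
\]
Both $\alpha$ and $\beta$ have degree $N/2$, and $\theta$ has degree $(N-1)/2$. The averaging steps of the algorithm say that
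\begin{equation}\label{eq:avg}
\delta(T\z)_k=\theta_k\p_k ,
\end{equation}
and consequently
\begin{equation}\label{eq:uv}
\delta(\alpha\uu)_k=\theta_k(A^\T\s_{k+1}-\cc),\qquad
\delta(\beta\vv)_k=\theta_{k+1}(\bb-A\rr_{k+2}).
\end{equation}

\subsection{Constructing a reference trajectory}
Let $F(\z):=(A^\T\y-\cc,\ \bb-A\x)$, an affine map with skew-symmetric linear part. For $\mu\ge0$, the saddle points of $\Lag+\frac\mu2\|\x\|^2-\frac\mu2\|\y\|^2$ on $Z$ exist and are characterized by
\begin{equation}\label{eq:tik}
F(\z)=\mu\z+G^\T\blam,\qquad \bpi=\bm g-G\z,\qquad \blam,\bpi\ge\bz,\qquad \blam^\T\bpi=0 .
\end{equation}
The following facts about this Tikhonov path are classical. We include the short proof.

\begin{lemma}\label{lem:path}
There are convergent power series $\sum_{j\ge0}\mu^j\z^{(j)}$, $\sum_{j\ge0}\mu^j\blam^{(j)}$ and $\sum_{j\ge0}\mu^j\bpi^{(j)}$ that solve \eqref{eq:tik} for all small $\mu\ge0$. For each $i$, at least one of the series for $\lambda_i$ and $\pi_i$ is identically zero. Moreover, $\z^{(0)}=\z^*$.
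\end{lemma}
\begin{proof}
Choose a sequence of values $\mu\downarrow0$ along which solutions of \eqref{eq:tik} have a common active set $I$. Consider the square linear system
\[
F(\z)-\mu\z=G_I^\T\blam_I,\qquad G_I\z=\bm g_I .
\]
It is nonsingular for $\mu>0$. Indeed, in the homogeneous system, multiplying the first equation by $\z^\T$ gives $\z=\bz$, and then $\blam_I=\bz$ by linear independence. Its solution is thus rational in $\mu$. The solution is bounded along the chosen sequence, so it is analytic at $0$. Set $\lambda_i=0$ for $i\notin I$. The inequalities in \eqref{eq:tik} hold along the sequence. They therefore hold for all small $\mu\ge0$, because a rational function has constant sign just to the right of $0$.

Finally, \eqref{eq:tik} gives $(F(\z)-\mu\z)^\T(\z^*-\z)\le0$ and $F(\z^*)^\T(\z-\z^*)\le0$. Adding these and using skew-symmetry gives $\|\z\|^2\le\z^\T\z^*$ for $\mu>0$. So $\z^{(0)}$ is a saddle point of \eqref{eq:saddle} of norm at most $\|\z^*\|$. The saddle points form a convex set, so $\z^{(0)}=\z^*$.
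\end{proof}

Substituting $\mu=1/\sqrt k$ in these series is not accurate enough, because the iterates lag behind the path. We instead replace each power $\mu^j$ by a sequence adapted to \eqref{eq:uv}. Let $\phi^0_k=\psi^0_k=1$, and for $0\le j<N$ define
\begin{equation}\label{eq:phipsi}
\theta_k\,\psi^{j+1}_k:=\delta(\alpha\phi^j)_k,\qquad
\theta_{k+1}\,\phi^{j+1}_{k+1}:=\delta(\beta\psi^j)_k ,
\end{equation}
where superscripts are indices. For $0\le j\le N$, both $\phi^j$ and $\psi^j$ are regular, positive, and of degree $-j/2$. To see this, suppose it holds for some $j<N$. Then $\alpha\phi^j$ and $\beta\psi^j$ have degree $(N-j)/2>0$. By \eqref{eq:regular} their differences are positive of degree $(N-j)/2-1$, and division by $\theta$ leaves degree $-(j+1)/2$.

Let $E^j_k$ multiply primal entries by $\phi^j_k$ and dual entries by $\psi^j_k$. Likewise, let $D_k$ multiply them by $\alpha_k$ and $\beta_k$. We apply these scalings both to vectors in $\R^{n+m}$ and to vectors indexed by constraints. They commute with $G$ and $G^\T$, since $G$ is block diagonal. The reference trajectory is
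\begin{align*}
\hat\p_k=(\hat\rr_{k+1},\hat\s_{k+1})&:=\sum_{j=0}^NE^j_k\z^{(j)}, &
\hat\bpi_k&:=\sum_{j=0}^NE^j_k\bpi^{(j)},\\
\hat\w_k=(\hat\uu_k,\hat\vv_k)&:=\hat\p_k+G^\T\hat\blam_k, &
\hat\blam_k&:=\sqrt k\,\blam^{(0)}+\sum_{j=0}^NE^j_k\blam^{(j+1)} .
\end{align*}
Put $\hat S_k:=D_k\hat\bpi_k$ and $\hat\Lambda_k:=D_k\hat\blam_k$. All of these vectors have regular entries.

\begin{lemma}\label{lem:ref}
\begin{enumerate}
\item[(i)] Each entry of $\hat S$ and $\hat\Lambda$ is either identically zero or positive of nonnegative degree. For each $i$, at least one of $\hat S_i$ and $\hat\Lambda_i$ is identically zero.
\item[(ii)] $\hat\p_k=\proj_Z(\hat\w_k)$.
\item[(iii)] The sequences $\hat\uu,\hat\vv,\hat\rr,\hat\s$ satisfy \eqref{eq:uv} up to additive errors $\bigO(k^{-3/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The series for $\pi_i$ and $\lambda_i$ are nonnegative for small $\mu>0$, so the first nonzero coefficient of each is positive. In $\hat\bpi_k$ and $\hat\blam_k$, successive coefficients are multiplied by positive sequences whose degrees strictly decrease to $-N/2$. Together with Lemma~\ref{lem:path}, this proves (i). Since $\hat\bpi_k=\bm g-G\hat\p_k$, part (ii) follows from (i) and \eqref{eq:kkt}.

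For (iii), comparing coefficients in \eqref{eq:tik} gives
\[
G^\T\blam^{(0)}=F(\z^*),\qquad \z^{(j)}+G^\T\blam^{(j+1)}=(A^\T\y^{(j+1)},-A\x^{(j+1)}).
\]
Hence
\begin{align*}
\alpha_k\hat\uu_k&=T_k(A^\T\y^*-\cc)+\sum_{j=0}^N\alpha_k\phi^j_k\,A^\T\y^{(j+1)},\\
\beta_k\hat\vv_k&=T_{k+1}(\bb-A\x^*)-\sum_{j=0}^N\beta_k\psi^j_k\,A\x^{(j+1)} .
\end{align*}
Take differences. By \eqref{eq:phipsi}, the terms other than $j=N$ produce exactly $\theta_k(A^\T\hat\s_{k+1}-\cc)$ and $\theta_{k+1}(\bb-A\hat\rr_{k+2})$. The sequences $\alpha\phi^N$ and $\beta\psi^N$ have degree $0$, so their differences are $\bigO(k^{-3/2})$ by \eqref{eq:regular}.
\end{proof}

\subsection{Deriving a recursion for the potential}
Introduce the scaled quantities
\begin{align*}
W_k&:=D_k(\w_k-\hat\w_k), & \q_k=(\brho_k,\bsig_k)&:=D_k(\p_k-\hat\p_k),\\
S_k&:=D_k\bpi(\w_k), & \Lambda_k&:=D_k\blam(\w_k).
\end{align*}
By \eqref{eq:kkt},
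\begin{equation}\label{eq:scaled}
W=\q+G^\T(\Lambda-\hat\Lambda),\qquad G\q=\hat S-S,\qquad S,\Lambda\ge\bz,\qquad S^\T\Lambda=0 .
\end{equation}
Our potential is
\begin{equation}\label{eq:V}
V_k:=\tfrac12\|\q_k\|^2+\hat S_k^\T\Lambda_k ,
\end{equation}
a sum of two nonnegative terms. It is a rescaling of the Fenchel coupling used in the analysis of dual averaging \cite{MZ}, taken here relative to the moving point $\hat\p_k$.

From \eqref{eq:product} and \eqref{eq:scaled},
\begin{align*}
\delta\big(\tfrac12\|\q\|^2\big)&=\av\q^\T\delta W-\av{\hat S-S}^\T(\delta\Lambda-\delta\hat\Lambda),\\
\delta(\hat S^\T\Lambda)&=\av{\hat S}^\T\delta\Lambda+\av\Lambda^\T\delta\hat S .
\end{align*}
Lemma~\ref{lem:ref}(i) implies $\av{\hat S}^\T\delta\hat\Lambda=0$. Adding the two lines therefore gives the recursion
\begin{equation}\label{eq:rec}
\delta V=\av\q^\T\delta W-\av S^\T\delta\hat\Lambda+\av\Lambda^\T\delta\hat S+\av S^\T\delta\Lambda .
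\end{equation}

\subsection{Showing that the potential is bounded}
Call $a\ge0$ \emph{admissible} if $\q_k=\bigO(k^a)$. Since $\p_k,\hat\p_k\in Z$, the exponent $N/2$ is admissible. We will bound the four terms of \eqref{eq:rec} for a given admissible exponent, and use the result to find a smaller one.

Let $a$ be admissible and put $h_k:=\ell/\sqrt k$. Subtract the relations of Lemma~\ref{lem:ref}(iii) from \eqref{eq:uv}. Both $\theta_k/\beta_k$ and $\theta_{k+1}/\alpha_{k+1}$ equal $h_k+\bigO(k^{-3/2})$, so
\begin{equation}\label{eq:dW}
\delta W_k=h_k\,(A^\T\bsig_k,\ -A\brho_{k+1})+\bigO(k^{a-3/2}).
\end{equation}
In particular,
\begin{equation}\label{eq:Wsize}
\delta W_k=\bigO(k^{a-1/2}),\qquad W_k=\bigO(k^{a+1/2}).
\end{equation}

\begin{lemma}\label{lem:three}
Let $a$ be admissible and let $a':=\lfloor2a\rfloor/2$. For some constant $C\ge0$,
\begin{align}
\av\q_k^\T\delta W_k&\le-\tfrac12\,\delta(h\,\bsig^\T A\brho)_k+Ck^{2a-3/2},\label{eq:t1}\\
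-\av S_k^\T\delta\hat\Lambda_k&\le Ck^{2a-3/2},\label{eq:t2}\\
\av\Lambda_k^\T\delta\hat S_k&\le\varepsilon_k\av V_k,\qquad\text{where }\varepsilon_k:=a'/k+Ck^{-3/2}.\label{eq:t3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:dW}, up to an error $\bigO(k^{2a-3/2})$, the left side of \eqref{eq:t1} equals
\[
\frac{h_k}{2}\Big(\bsig_k^\T A(\brho_k+\brho_{k+1})-(\bsig_k+\bsig_{k+1})^\T A\brho_{k+1}\Big)
=-\frac{h_k}{2}\,\delta(\bsig^\T A\brho)_k .
\]
Since $\delta h_k=\bigO(k^{-3/2})$, moving $h_k$ inside the difference adds an error of the same order.

For \eqref{eq:t2}, consider an index $i$ with $\hat\Lambda_i\not\equiv0$. Then $\hat S_i\equiv0$, so $0\le S_{k,i}=-(G\q_k)_i=\bigO(k^a)$. Also $\delta\hat\Lambda_{k,i}\ge-\bigO(k^{-3/2})$ by \eqref{eq:regular}, because $\hat\Lambda_i$ is positive of nonnegative degree. So the $i$th term is at most $\bigO(k^{a-3/2})$, which suffices as $a\ge0$.

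For \eqref{eq:t3}, consider an index $i$ with $\hat S_i\not\equiv0$. If the degree of $\hat S_i$ exceeds $a$, then $S_i=\hat S_i-(G\q)_i$ is eventually positive, so $\Lambda_i$ is eventually zero. Otherwise the degree is at most $a'$, and \eqref{eq:regular} gives $\delta\hat S_{k,i}\le\varepsilon_k\min(\hat S_{k,i},\hat S_{k+1,i})$. In both cases $\av{\Lambda_i}\,\delta\hat S_i\le\varepsilon\av{\hat S_i\Lambda_i}$. Now sum over $i$.
\end{proof}

The last term of \eqref{eq:rec} comes from changes in the active set. By complementarity,
\begin{equation}\label{eq:t4}
\av S_k^\T\delta\Lambda_k=\tfrac12\big(S_k^\T\Lambda_{k+1}-S_{k+1}^\T\Lambda_k\big)\le\tfrac12S_k^\T\Lambda_{k+1}.
\end{equation}
Bounding this term separately at each iteration loses too much. We bound its sum instead, using the fact that a sequence that crosses zero quickly needs many steps to turn around.

\begin{lemma}\label{lem:cross}
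Let $L\ge1$ be an integer and $B_1,B_2\ge0$. Suppose a real sequence satisfies $\delta X_k\le B_1$ and $\delta^2X_k\ge-B_2$ for $L\le k<2L$. Then
\[
\sum_{k=L}^{2L-1}(X_k)_-(X_{k+1})_+\le\tfrac14B_1(B_1+LB_2).
\]
\end{lemma}
\begin{proof}
Let $k_1<\dots<k_\nu$ be the indices in the range with $X_k<0<X_{k+1}$. Only these contribute, and each contributes at most $(\delta X_k)^2/4\le B_1\delta X_k/4$. For $j<\nu$ we have $X_{k_j+1}>0>X_{k_{j+1}}$, so $\delta X_{k'}<0$ for some $k'$ with $k_j<k'<k_{j+1}$. Hence
\[
\delta X_{k_j}\le\delta X_{k'}+B_2(k'-k_j)\le B_2(k_{j+1}-k_j).
\]
These bounds sum to at most $LB_2$, and $\delta X_{k_\nu}\le B_1$.
\end{proof}

\begin{lemma}\label{lem:four}
If $a$ is admissible, then $\sum_{k=L}^{2L-1}S_k^\T\Lambda_{k+1}=\bigO(L^{2a-1/2})$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Let $f=\max_jf_j$ be a polyhedral function of $\uu$, with each $f_j$ affine. Functions of $\vv$ are handled identically, with $\beta$ in place of $\alpha$. The sequences $f_j(\hat\uu_k)$ are regular, so a single index attains their maximum for all large $k$. Thus $f(\hat\uu_k)$ is regular. The sequences
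\[
\zeta^j_k:=\alpha_k\big(f_j(\hat\uu_k)-f(\hat\uu_k)\big)
\]
are regular and nonpositive, and at least one of them is zero. Writing $W'_k$ for the primal part of $W_k$, we have
\[
Y_k:=\alpha_k\big(f(\uu_k)-f(\hat\uu_k)\big)=\max_j\big\{\nabla f_j^\T W'_k+\zeta^j_k\big\}.
\]
By \eqref{eq:Wsize}, an index $j$ for which $\zeta^j$ has degree above $a+1/2$ does not attain this maximum for large $k$. Discard such indices. For the others, $\delta\zeta^j_k=\bigO(k^{a-1/2})$ and $\delta^2\zeta^j_k=\bigO(k^{a-3/2})$. It follows that
\begin{equation}\label{eq:Y}
Y_k=\bigO(k^{a+1/2}),\qquad \delta Y_k=\bigO(k^{a-1/2}),\qquad
\delta^2Y_k\ge-\bigO\big(\|\delta^2W_k\|+k^{a-3/2}\big).
\end{equation}
For the last estimate, bound $Y_k$ and $Y_{k+2}$ from below using the index that is maximal at $k+1$.

By Lemma~\ref{lem:switch} and Lemma~\ref{lem:ref}(ii), each entry of $\q_k$ is a difference of two sequences of the form $Y_k$. So $\delta\q_k=\bigO(k^{a-1/2})$. Taking differences in \eqref{eq:dW} now gives $\delta^2W_k=\bigO(k^{a-1})$, and the last estimate in \eqref{eq:Y} becomes $\delta^2Y_k\ge-\bigO(k^{a-1})$.

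Now take $f=\chi_i$ and set $X_k:=\alpha_kf(\uu_k)=Y_k+\alpha_kf(\hat\uu_k)$. Lemma~\ref{lem:switch} gives
\[
S_{k,i}\Lambda_{k+1,i}\le(X_k)_-(X_{k+1})_+ .
\]
If $\alpha_kf(\hat\uu_k)$ has degree above $a+1/2$, then $X_k$ eventually has constant sign and these products vanish. Otherwise $\delta X_k=\bigO(k^{a-1/2})$ and $\delta^2X_k\ge-\bigO(k^{a-1})$. Lemma~\ref{lem:cross} then applies with $B_1=\bigO(L^{a-1/2})$ and $B_2=\bigO(L^{a-1})$, and gives the bound $\bigO(L^{2a-1/2})$. Summing over $i$ completes the proof.
\end{proof}

We can now lower the admissible exponent step by step.

\begin{theorem}\label{thm:V}
The potential $V_k$ is bounded. Consequently, $\p_k=\hat\p_k+\bigO(k^{-N/2})$.
\end{theorem}
\begin{proof}
Let $a$ be admissible. We claim that $V_k=\bigO(k^\nu)$ in each of two cases:
\[
\text{(a) }\ \nu>\max(a',\,2a-\tfrac12);\qquad\qquad \text{(b) }\ a<\tfrac14\ \text{ and }\ \nu=0 .
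\]
In either case there is a $\kappa<1$ such that, for every large enough $k_0$,
\begin{equation}\label{eq:kappa}
\sum_{k=k_0}^{K-1}\varepsilon_k(k+1)^\nu\le\kappa K^\nu\qquad\text{for all }K\ge k_0 .
\end{equation}
In case (a) this holds because the ratio of $\varepsilon_k(k+1)^\nu$ to $(k+1)^\nu-k^\nu$ tends to $a'/\nu<1$. In case (b) it holds because $a'=0$, so that $\varepsilon_k$ is summable.

Fix a large $k_0$ and sum \eqref{eq:rec} from $k_0$ to $K-1$. In both cases $\nu\ge0$ and $\nu>2a-1/2$. Hence the terms \eqref{eq:t1} and \eqref{eq:t2} contribute at most $\bigO(K^\nu)$. So does the term \eqref{eq:t4}, by Lemma~\ref{lem:four} applied with $L=k_0,2k_0,4k_0,\dots$. Using \eqref{eq:t3} for the remaining term, we obtain a constant $C_1$ such that
\[
V_K\le C_1K^\nu+\sum_{k=k_0}^{K-1}\varepsilon_k\av V_k\qquad\text{for all }K\ge k_0 .
\]
Let $M_K:=\max_{k_0\le k\le K}V_k/k^\nu$. This inequality and \eqref{eq:kappa} give $M_K\le C_1+\kappa M_K$. So $M_K\le C_1/(1-\kappa)$, which proves the claim.

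Recall that $\|\q_k\|^2\le2V_k$. By case (a), every number greater than $\max(a/2,\,a-1/4)$ is admissible. If $a\ge1/4$, this maximum is at most $a-1/8$, so $a-1/9$ is admissible. Starting from $N/2$, we reach an admissible exponent below $1/4$ in finitely many steps. Case (b) then shows that $V_k$ is bounded.
\end{proof}

\subsection{Passing from the potential to the iterates}
The next theorem holds for arbitrary data, even without \eqref{eq:assume}. For $\ell=1$ it shows that the iterates of FWLP-P converge.

\begin{theorem}\label{thm:expand}
There are vectors $\bm d_1,\dots,\bm d_{N-1}$, independent of the starting point, such that
\begin{equation}\label{eq:expand}
\z_k=\z^*+\sum_{j=1}^{N-1}k^{-j/2}\bm d_j+\bigO(k^{-N/2}).
\end{equation}
Moreover, $\p_k=\z^*+\bigO(k^{-1/2})$.
\end{theorem}
\begin{proof}
The second statement follows from Theorem~\ref{thm:V} and the definition of $\hat\p_k$. For the first, Theorem~\ref{thm:V} and \eqref{eq:avg} give $\delta(T\z)_k=\theta_k\hat\p_k+\bigO(k^{-1/2})$. Sum this over $k<K$. Each term of $\theta_k\hat\p_k$ telescopes, by $\theta=\delta T$ and \eqref{eq:phipsi}, so
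\begin{align*}
T_K\x_K&=T_K\x^*+\sum_{j=0}^{N-1}\beta_{K-1}\psi^j_{K-1}\,\x^{(j+1)}+\bigO(\sqrt K),\\
T_K\y_K&=T_K\y^*+\sum_{j=0}^{N-1}\alpha_K\phi^j_K\,\y^{(j+1)}+\bigO(\sqrt K).
\end{align*}
Divide by $T_K$. The errors become $\bigO(K^{-N/2})$. The sums become regular sequences of degree at most $-1/2$ that do not depend on $\z_1$. Truncating their series gives \eqref{eq:expand}.
\end{proof}

It remains to relate $\z^*$ to the LP.

\begin{lemma}\label{lem:lp}
Under \eqref{eq:assume}, the saddle points of \eqref{eq:saddle} are exactly the optimal pairs of \eqref{eq:lp} that lie in $Z$.
\end{lemma}
\begin{proof}
An optimal pair is a saddle point of $\Lag$ on $\R^n_+\times\R^m$, and hence on $Z$ if it lies there. Conversely, let $(\x,\y)$ be a saddle point on $Z$. Saddle points are interchangeable, so $(\x,\y^\circ)$ and $(\x^\circ,\y)$ are saddle points too. Since $\y^\circ$ is interior to $\Gamma$, we get $A\x=\bb$. Since $\e^\T\x^\circ<\xi$, we get $A^\T\y\le\cc$. Comparison with $\bz\in\Delta$ gives $(\cc-A^\T\y^\circ)^\T\x\le0$ and $(\cc-A^\T\y)^\T\x^\circ\le0$. Thus $\x$ and $\y$ are optimal by complementary slackness.
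\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Assume \eqref{eq:assume}. Then $\z^*$ is the least-norm optimal pair of \eqref{eq:lp} in $Z$. For every integer $\ell\ge1$ and every starting point, the output of FWLP-X with $K=N^2t$ satisfies
\[
\|\tilde\z-\z^*\|=\bigO\big(K^{-(\ell-1/2)}\big).
\]
In particular, FWLP-X finds an $\epsilon$-optimal solution in $\bigO(\epsilon^{-2/(2\ell-1)})$ iterations.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lp}. By \eqref{eq:expand} and \eqref{eq:weights},
\[
\sum_i\omega_i\z_{i^2t}=\z^*+\sum_{j=1}^{N-1}t^{-j/2}\bm d_j\sum_i\omega_i\,i^{-j}+\bigO(t^{-N/2})=\z^*+\bigO(t^{-N/2}).
\]
Projection onto $Z$ does not increase the distance to $\z^*$. Finally, $\err$ is Lipschitz and vanishes at $\z^*$.
\end{proof}

The exponent in the distance bound is exact for every $\ell$. Take $m=n=1$, $A=c=1$, $b=0$, $\xi=\eta=1$ and $\z_1=(1,0)$, so that $\z^*=\bz$. By induction, $r_{k+1}=0$, $x_k=T_1/T_k$ and $s_{k+1}=-\sqrt k\,T_1/T_{k+1}$. Then \eqref{eq:avg} gives $y_k\sim-2\ell T_1k^{-N/2}$, and by the last identity in \eqref{eq:weights} this term survives extrapolation.

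\subsection{Sharpening the results for the unmodified FWLP-P}
In this subsection $\ell=1$ and \eqref{eq:assume} holds. Let $J:=\{j:(\cc-A^\T\y^*)_j=0\}$. We say that $\z^*$ is \emph{inside the bounds} if $\e^\T\x^*<\xi$ and $\|\y^*\|_\infty<\eta$.

We first show that the rate of \cite{HV} is exact whenever $\z^*\ne\bz$. A faster rate therefore requires an output other than $\z_k$.

\begin{theorem}\label{thm:exact}
The iterates of FWLP-P satisfy
\[
\liminf_{k\to\infty}\sqrt k\,\err(\z_k)\ge\max(\|\x^*\|_\infty,\|\y^*\|_1).
\]
If $\z^*$ is inside the bounds, then
\[
\bb-A\x_k=\frac{\y^*}{\sqrt k}+\bigO(1/k),\qquad (A^\T\y_k-\cc)_+=\frac{\x^*}{\sqrt k}+\bigO(1/k).
\]
\end{theorem}
\begin{proof}
Entrywise, $\rr_{k+1}\le(\uu_k)_+$ and $|\s_{k+1}|\le|\vv_k|$. Since $\p_k\to\z^*$, the lower bound follows. If $\z^*$ is inside the bounds, then so is $\p_k$ for large $k$, and hence $\rr_{k+1}=(\uu_k)_+$ and $\s_{k+1}=\vv_k$. Now use $\p_k=\z^*+\bigO(k^{-1/2})$.
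\end{proof}

Under strict complementarity, changing the output alone gives any polynomial rate. Fix an integer $P\ge1$. Choose a $C^\infty$ function $\varphi$ with compact support in $(\frac12,1)$ such that
\[
\int\varphi(t)\,dt=1,\qquad \int\varphi(t)\,t^{-j/2}\,dt=0\quad(1\le j<2P).
\]
Such a function exists because the powers $t^{-j/2}$ are linearly independent. It does not depend on the LP. For a sequence $f$, put $\mathcal A_Kf:=\frac1K\sum_k\varphi(k/K)f_k$.

\begin{theorem}\label{thm:reweight}
Suppose $\z^*$ is inside the bounds and $x^*_j>0$ for all $j\in J$. Then the steps of FWLP-P satisfy
\[
\|\mathcal A_K\p-\z^*\|=\bigO(K^{-P}).
\]
The hypotheses hold whenever \eqref{eq:lp} has a unique optimal pair.
\end{theorem}
\begin{proof}
A unique optimal pair is inside the bounds by \eqref{eq:assume}. It is strictly complementary because every solvable LP has a strictly complementary optimal pair \cite{GT}. This proves the last sentence.

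Let $B$ consist of the columns of $A$ indexed by $J$, and let $\bm f_k:=(\rr_{k+1})_J$. By Theorem~\ref{thm:expand}, for large $k$ the vector $\rr_{k+1}$ vanishes off $J$, while $\bm f_k=(\uu_k)_J$ and $\s_{k+1}=\vv_k$. Define operators on sequences by $(L_1f)_k:=\delta(\alpha f)_k$ and $(L_2f)_k:=\delta(\beta f)_{k-1}$. Since $\theta_k=1$, \eqref{eq:uv} becomes
\[
L_1\bm f=B^\T(\vv-\y^*),\qquad L_2\vv=-B(\bm f-\x_J^*).
\]
Let $B^\dagger$ be the pseudoinverse of $B$. These equations show that $\alpha_k(I-B^\dagger B)\bm f_k$ and $\beta_k(I-BB^\dagger)\vv_k$ are eventually constant, say equal to $\bm a_1$ and $\bm a_2$. Letting $k\to\infty$ gives $(I-B^\dagger B)\x_J^*=\bz$ and $(I-BB^\dagger)\y^*=\bz$. Therefore
\[
\bm f=\x_J^*+\bm a_1/\alpha-B^\dagger L_2\vv,\qquad \vv=\y^*+\bm a_2/\beta+(B^\dagger)^\T L_1\bm f .
\]
Both $L_1$ and $L_2$ lower the degree of a regular sequence by at least $1/2$. Substituting the two equations into each other repeatedly, we obtain
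\begin{equation}\label{eq:iterate}
\bm f=\x_J^*+\bm\zeta+\big(-B^\dagger(B^\dagger)^\T\big)^P(L_2L_1)^P\bm f,
\end{equation}
where $\bm\zeta$ is regular of degree at most $-1/2$.

By the Euler-Maclaurin formula, equally spaced Riemann sums of a smooth compactly supported function converge faster than any power of $1/K$. The moment conditions on $\varphi$ thus give $\mathcal A_K(\x_J^*+\bm\zeta)=\x_J^*+\bigO(K^{-P})$.

For the last term of \eqref{eq:iterate}, we sum by parts. For a finitely supported weight $\Omega$,
\[
\sum_k\Omega_k(L_1f)_k=-\sum_k\alpha_k(\delta\Omega_{k-1})f_k,\qquad
\sum_k\Omega_k(L_2f)_k=-\sum_k\beta_k(\delta\Omega_k)f_k .
\]
Suppose $\Omega$ is a smooth function of real $k$, supported within $\bigO(1)$ of $[K/2,K]$, whose $j$th derivative is $\bigO(K^{-d-j})$ for every $j\ge0$. Then the weights on the right have the same properties with $d+1/2$ in place of $d$. The weight $\varphi(k/K)/K$ has $d=1$. After $2P$ summations by parts, we are left with $\bigO(K)$ weights of size $\bigO(K^{-1-P})$ applied to the bounded sequence $\bm f$. Hence $\mathcal A_K\bm f=\x_J^*+\bigO(K^{-P})$. The same argument applies to $\vv$.
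\end{proof}

\section{A uniform bound on the standard primal-dual gap}\label{sec:gap}
The constants of Section~\ref{sec:conv} depend on the Tikhonov path, whereas the constant in \cite{HV} depends only on dimensions and norms. Lemma~\ref{lem:cross} also gives an improvement of the latter kind. Consider the gap
\[
\mathcal M_k:=\max_{(\rr,\s)\in Z}\{\Lag(\x_k,\s)-\Lag(\rr,\y_k)\}=\max_{\p\in Z}F(\z_k)^\T\p+\cc^\T\x_k-\bb^\T\y_k ,
\]
and let $R:=(\xi^2+m\eta^2)^{1/2}$ and $Q:=\|A\|R+\|\bb\|+\|\cc\|$.

\begin{theorem}\label{thm:gap}
Run FWLP-P from $\z_1\in Z$ with $\sqrt k$ replaced by $k^{2/3}$ in both subproblems. There is an absolute constant $C$ such that, for all $K\ge1$,
\[
\mathcal M_K\le C\,\frac{R^2+(m+n)(1+\|A\|)Q^2}{K^{2/3}} .
\]
\end{theorem}
\begin{proof}
In this proof, all implied constants are absolute and all estimates hold for every $k\ge1$. Redefine $\alpha_k:=k^{1/3}$ and $\beta_k:=(k+1)k^{-2/3}$, and define $D_k$ and $\Lambda_k$ from them as before. Let $\bpi_k:=\bpi(\w_k)$ and $W_k:=D_k\w_k=D_k\p_k+G^\T\Lambda_k$. Then
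\begin{equation}\label{eq:Wgap}
W_k=kF(\z_k)+(\bz,\ \bb-A\rr_{k+1}),\qquad \delta W_k=(A^\T\s_{k+1}-\cc,\ \bb-A\rr_{k+2}).
\end{equation}
Let $H_k:=\max_{\p\in Z}\{W_k^\T\p-\frac12\p^\T D_k\p\}$. The maximum is attained at $\p_k$, so
\begin{align}
\delta H_k&=\av\p_k^\T\delta W_k-\tfrac12\p_k^\T(\delta D_k)\p_{k+1}-\av\Lambda_k^\T\delta\bpi_k\notag\\
&\le\av\p_k^\T\delta W_k+\bigO(R^2k^{-2/3})+\tfrac12\bpi_k^\T\Lambda_{k+1}.\label{eq:dH}
\end{align}
The first line uses \eqref{eq:product} and $G\,\delta\p=-\delta\bpi$, and the second uses complementarity.

By \eqref{eq:Wgap}, the first term of \eqref{eq:dH} equals
\[
\tfrac12\big(\s_{k+1}^\T A\rr_{k+1}-\s_{k+2}^\T A\rr_{k+2}\big)+(-\cc,\bb)^\T\av\p_k .
\]
By \eqref{eq:avg}, its sum over $k<K$ is $-K(\cc^\T\x_K-\bb^\T\y_K)+\bigO(RQ)$.

We turn to the last term. Since $W_k=\bigO(Qk)$ and $\delta W_k=\bigO(Q)$, the sequence $\w_k=D_k^{-1}W_k$ satisfies $\delta\w_k=\bigO(Qk^{-1/3})$. Projections are nonexpansive, so the same bound holds for $\delta\p_k$. Then \eqref{eq:Wgap} gives $\delta^2W_k=\bigO(\|A\|Qk^{-1/3})$, and hence $\delta^2\w_k=\bigO((1+\|A\|)Qk^{-2/3})$. If $\chi_i$ has Lipschitz constant $l_i$, then $X_k:=\chi_i(\w_k)$ satisfies $\delta X_k\le l_i\|\delta\w_k\|$ and, by convexity, $\delta^2X_k\ge-l_i\|\delta^2\w_k\|$. Lemmas~\ref{lem:switch} and~\ref{lem:cross}, together with $\|D_{k+1}\|=\bigO(k^{1/3})$, now yield
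\[
\sum_{k=L}^{2L-1}\bpi_k^\T\Lambda_{k+1}=\bigO\big((m+n)(1+\|A\|)Q^2L^{1/3}\big).
\]

Sum \eqref{eq:dH} over $k<K$, using this bound for $L=1,2,4,\dots$. Since $H_1\le\bigO(RQ)$ and $RQ\le R^2+Q^2$, we get
\[
H_K+K(\cc^\T\x_K-\bb^\T\y_K)\le\bigO\big((R^2+(m+n)(1+\|A\|)Q^2)K^{1/3}\big).
\]
Finally, \eqref{eq:Wgap} gives $K\max_{\p\in Z}F(\z_K)^\T\p\le H_K+\bigO(RQ+R^2K^{1/3})$. Combine the last two inequalities and divide by $K$.
\end{proof}

The gap controls the LP error by the argument of \cite{HV}. Let
\[
I_k:=\eta\|\bb-A\x_k\|_1+\xi\|(A^\T\y_k-\cc)_+\|_\infty ,
\]
so that $\mathcal M_k=I_k+\cc^\T\x_k-\bb^\T\y_k$. Under \eqref{eq:assume}, the relations $\cc^\T\x_k\ge(\y^\circ)^\T A\x_k$ and $\bb^\T\y_k=(\x^\circ)^\T A^\T\y_k$ give $\cc^\T\x_k-\bb^\T\y_k\ge-I_k/2$. Hence $I_k\le2\mathcal M_k$ and $|\cc^\T\x_k-\bb^\T\y_k|\le\mathcal M_k$. This variant is therefore $\epsilon$-optimal after $\bigO(\epsilon^{-3/2})$ iterations, with no dependence on a condition number.

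\section{Efficient implementation of FWLP-X}\label{sec:impl}
The extrapolation requires one extra vector of storage, updated $N$ times. The projections are those of FWLP-P, so the routines in \cite[Section 5]{HV} apply unchanged.

Hough and Vavasis also propose skipping a column of $A$ for as long as the step-sizes guarantee that it is irrelevant. Convergence of the iterates lets us quantify the saving. Let $A_j$ denote the $j$th column. Suppose it is read at iteration $k$ and has reduced cost $\bar c_j:=c_j-A_j^\T\y_k>0$. We then skip it at iterations $k'>k$ for as long as
\begin{equation}\label{eq:skip}
2\eta\|A_j\|_1\,(1-T_k/T_{k'})\le\bar c_j .
\end{equation}
As before, let $J=\{j:(\cc-A^\T\y^*)_j=0\}$. If the optimal pair is unique, then $J$ is the support of the vertex $\x^*$, so $|J|\le m$.

\begin{theorem}
Assume \eqref{eq:assume} and $\z_1\in Z$. Rule \eqref{eq:skip} does not change the iterates of FWLP-X. With this rule, the first $K$ iterations read at most $|J|K+\bigO(\log K)$ columns, where a column is counted once for each iteration that uses it and the constant depends on the instance and on $\ell$.
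\end{theorem}
\begin{proof}
By \eqref{eq:avg}, $\y_{k'}-\y_k=(1-T_k/T_{k'})(\s-\y_k)$ for some $\s\in\Gamma$. So \eqref{eq:skip} implies that the $j$th entry of $\uu_{k'}$ is nonpositive. By the proof of Lemma~\ref{lem:switch}, such an entry does not affect $\tau$ and gives a zero entry of $\rr_{k'+1}$. Since $A\x_{k'+1}$ is obtained from $A\x_{k'}$ and $A\rr_{k'+1}$, the column is not needed.

If $j\notin J$, then its reduced cost tends to a positive limit by Theorem~\ref{thm:expand}. Since $T_k/T_{k'}\ge(k/k')^\ell$, there is a $\gamma>1$ such that \eqref{eq:skip} holds whenever $k$ is large and $k<k'\le\gamma k$. Hence column $j$ is read $\bigO(\log K)$ times.
\end{proof}

\section{Conclusion}
The iterates of FWLP-P converge to the least-norm optimal pair in $Z$, and their error has order exactly $1/\sqrt k$ unless that pair is zero. With the step-size $\ell/(k+\ell)$, the error has an expansion in powers of $1/\sqrt k$ on every instance. Cancelling its leading terms lowers the iteration count from $\bigO(\epsilon^{-2})$ to $\bigO(\epsilon^{-2/(2\ell-1)})$, with the same subproblems.

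Our analysis does not give the constant of Theorem~\ref{thm:main} explicitly. Bounding it in terms of $\ell$ and a condition measure of the LP would show how to choose $\ell$ for a given accuracy. The weights $\omega_i$ grow exponentially with $\ell$, so rounding errors will also limit that choice. We do not know whether the exponent $2/3$ in Theorem~\ref{thm:gap} is the best attainable by tuning the perturbation. Finally, all of our arguments rely on the perturbation, and they give no rate for the unperturbed algorithm FWLP of \cite{HV}.

\begin{thebibliography}{99}
\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201:133--184, 2023.
\bibitem{Bach} F.~Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
\bibitem{BGP} J.~P. Bailey, G.~Gidel, and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In \emph{COLT}, 2020.
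\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.
\bibitem{GT} A.~J. Goldman and A.~W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, pages 53--97. Princeton University Press, 1956.
\bibitem{Hough} M.~Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
\bibitem{HV} M.~Hough and S.~A. Vavasis. A primal-dual Frank-Wolfe algorithm for linear programming. arXiv:2402.18514, 2024.
\bibitem{KWW} J.~Katona, X.~Wang, and A.~Wibisono. A symplectic analysis of alternating mirror descent. arXiv:2405.03472, 2024.
\bibitem{MZ} P.~Mertikopoulos and Z.~Zhou. Learning in games with continuous action sets and unknown payoff functions. \emph{Math. Program.}, 173:465--507, 2019.
\bibitem{NIKD} T.~Nan, G.~Iyengar, C.~Kroer, and S.~Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.
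\bibitem{NK} T.~Nan and C.~Kroer. Logarithmic regret for alternating mirror descent. arXiv:2611.05243, 2026.
\bibitem{Nemirovski} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.
\bibitem{Nesterov} Yu.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.
\bibitem{WTP} A.~Wibisono, M.~Tao, and G.~Piliouras. Alternating mirror descent for constrained min-max games. In \emph{NeurIPS}, 2022.
\bibitem{WPP} E.~Wirth, J.~Pe\~na, and S.~Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096, 2023.
\end{thebibliography}
\end{document}
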